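# Feedforward structure among co-clusters can be invisible to motif counts and to sum-of-squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bottleneck node in a directed network has different sending and receiving clusters. Rohe, Qin, and Yu test whether some ordering of the K clusters makes most such nodes point forward. Their null hypothesis rewires the pairs of clusters that are linked. We study the null that keeps these pairs and randomizes only the directions. For every d ≥ 3 and all large K, we construct a Stochastic co-Blockmodel in which each cluster meets at most d bottleneck nodes. With high probability, some ordering makes a fraction 3/4 − o(1) of them point forward, whereas under the null the best fraction is 1/2 + O(√(log d/d)). Nevertheless, every set of at most $K^{1/(5d)}$ nodes induces a subnetwork with exactly its null distribution. For the same linked pairs and any directions, the sum-of-squares relaxation of degree $K^{1/(5d)}$ cannot certify a forward fraction below 3/4. The lower bounds concern polynomial statistics and sum-of-squares, not all polynomial-time algorithms.

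co-clustering | feedforward structure | computational lower bounds

---

Co-clustering gives each node of a directed network a sending cluster and a receiving cluster. Rohe, Qin, and Yu (1) observed that the nodes for which these differ form a second directed graph, whose vertices are the clusters. In the *Caenorhabditis elegans* connectome they ordered seven clusters by pageRank and found that 39 of 48 bottleneck nodes point forward. They assessed this imbalance by permuting the off-diagonal entries in each row of the table of memberships. They interpreted it as a large-scale counterpart of the feedforward loop motif.

The authors note that their null hypothesis is strong. It fails whenever a cluster has preferred partners, even if neither direction is favored. A null that concerns direction alone conditions on the two clusters of each bottleneck node and lets a fair coin decide which is the sending cluster. This is the conditional form of the classical hypothesis of symmetry in a square table (2).

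This paper asks how far the feedforward test can be improved under that null. Exhaustive search over orderings detects any fixed imbalance with a bounded number of bottleneck nodes per cluster. Under the null of ref. 1, a polynomial-time test does the same for 0–1 tables. Under the direction null, we show that an imbalance of three to one can be hidden from polynomial statistics and from sum-of-squares, up to a degree that is a power of K. In particular, the large-scale ordering need not change the expected count of any motif up to that size.

The closest statistical work concerns planted rankings in Erdős–Rényi graphs (3) and the refutation of random ordering constraints (4, 5). Our null is *semirandom*: the undirected graph is arbitrary and only the directions are random. For Boolean constraints, semirandom refutation matches the known bounds for random instances up to logarithmic factors (6). For two-variable parity constraints, Grothendieck's inequality (7) gives refutation from linearly many constraints on every graph. We show that sum-of-squares has no such guarantee for two-variable ordering constraints. To our knowledge, this is the first such separation between random and semirandom Maximum Acyclic Subgraph.

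In the worst case, beating a random ordering is Unique Games hard (8), and a proof of the Unique Games Conjecture has been announced (9). Hardness of approximation within 2/3 + ε, the ratio of our two values, was known from 2-to-2 games (10). Those reductions choose the directions adversarially, so they do not address a null of independent fair coins. Lower bounds for testing acyclicity (11) limit the number of queries, whereas our statistics may read all of the data.

We borrow several ideas. Spreading edges over many scales of an ordering comes from refs. 8 and 12. A product of two node signs and an unknown layer sign appears in multilayer blockmodels (13). Deriving limited independence from linear independence is classical (14), and the passage from expansion to sum-of-squares is due to Grigoriev (15) and Schoenebeck (16). The new ingredient is a parity system that expands even though its variables are nested, so that each solution defines an ordering.

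> **Significance.** A directed network can have a strong feedforward ordering of its clusters while every moderately large subnetwork looks exactly as it would with random directions. In the examples given here, exhaustive search detects the ordering, but motif counts and a standard hierarchy of convex relaxations do not, even when the clusters are known.

## Method: Nested Matchings

In the Stochastic co-Blockmodel (1) with K sending and K receiving clusters, node i has memberships $y_i,z_i\in[K]$. Each edge $i\to j$ appears independently with probability $B_{y_i z_j}$. Define the table
$$W_{uv}=\#\{i: y_i=u,\ z_i=v\}.$$
Node i is a *bottleneck node* if $y_i\ne z_i$, and m is the number of such nodes. Throughout, the analyst is given the true memberships.

The *skeleton* G is the undirected multigraph on [K] with an edge $\{y_i,z_i\}$ for each bottleneck node. Fix a reference direction $e=(u,v)$ for each edge. Set $\sigma_e=1$ if its node has $(y_i,z_i)=(u,v)$, and $\sigma_e=-1$ otherwise.

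Encode an ordering of the clusters by $x_{uv}=1$ if u precedes v, and $x_{uv}=-1$ otherwise. The *forward fraction* and its maximum over orderings are
$$f(\sigma,x)=\frac12+\frac1{2m}\sum_{e}\sigma_e x_e,\qquad f^*(\sigma)=\max_x f(\sigma,x). \tag{1}$$
The balance score of ref. 1 is $m(1-f)$, evaluated at the pageRank ordering.

**Definition 1:** Under the *direction null*, G is fixed and the $\sigma_e$ are independent uniform signs.

**Definition 2:** A *pseudo-expectation of degree k* is a linear functional $\tilde{\mathbb E}$ on polynomials in x of degree at most k such that

- $\tilde{\mathbb E}1=1$;
- $\tilde{\mathbb E}p^2\ge0$ whenever $\deg p\le k/2$;
- $\tilde{\mathbb E}p=0$ whenever p vanishes on all orderings.

The *degree-k sum-of-squares value* of σ is the largest possible $\tilde{\mathbb E}f(\sigma,x)$. It is an upper bound on $f^*(\sigma)$.

**The construction.** Input: integers K and d, and a noise level $\varepsilon\in[0,1/2)$. Let M be the largest even integer with $M\le K^{1/(2d)}$. Put $N=\lfloor K/M^d\rfloor$ and $g=1024d^2$.

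(1) Label $NM^d$ of the clusters by $(a_0,a_1,\dots,a_d)\in[N]\times[M]^d$, and leave the others isolated. For $0\le h\le d$, an *h-block* is a set obtained by fixing $a_{h+1},\dots,a_d$. It has $NM^h$ elements. For $h\ge1$, its *left half* has $a_h\le M/2$ and its *right half* has $a_h>M/2$.

(2) Independently for each h-block β with $1\le h\le d$, draw a uniform perfect matching between its halves. These edges have *level* h and *belong to* β. Their reference direction is left to right.

(3) Delete one edge from every cycle of length less than g. The result is the skeleton G.

(4) Draw independent uniform signs $s_u$ for the clusters and $t_\beta$ for the blocks. Draw independent signs $\xi_e$ with $P(\xi_e=-1)=\varepsilon$. For $e=(u,v)$ belonging to β, set
$$\sigma_e=\xi_e\,s_u s_v\,t_\beta. \tag{2}$$
For fixed G, call the resulting law $P_\varepsilon$.

(5) Define the *hidden ordering* $x(s,t)$. List the labeled clusters recursively, keeping each block contiguous. Within β, put the left half first if $t_\beta=1$ and the right half first otherwise. Use fixed orders for the sub-blocks within a half and for the elements of a 0-block, and append the unlabeled clusters. Finally, move all clusters with $s_u=-1$ to the front, preserving the order within each sign class.

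To see where 3/4 comes from, take $\varepsilon=0$ and a block with $t_\beta=1$. Split its halves by the sign of s into $L_\pm$ and $R_\pm$. Its edges run
$$L_-\to R_-\to L_+\to R_+\to L_-.$$
The hidden ordering respects three of these four arrows, and it does so in all blocks at all levels at once.

## Results

**A Hidden Imbalance of Three to One.** The main result is proved in *SI Appendix*, sections A and B.

**Theorem 1.** *There is an absolute constant C with the following property. Let $d\ge3$ and $\log K\ge Cd^2\log d$, and put $k=\lfloor K^{1/(5d)}\rfloor$. With probability at least 4/5, steps 1–3 produce a simple graph G, with maximum degree at most d and average degree at least d − 1, for which the following hold.*

*(a) Under the direction null, with probability at least $1-e^{-K}$,*
$$f^*\le\frac12+\sqrt{\frac{1+\log(d+1)}{d-1}}.$$

*(b) Under each $P_\varepsilon$, with probability at least $1-m^{-1/2}$,*
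$$f^*\ge\frac34-\frac\varepsilon2-m^{-1/4}.$$

*(c) Under each $P_\varepsilon$, any k of the $\sigma_e$ are independent uniform signs.*

*(d) For every $\sigma\in\{\pm1\}^m$, the degree-k sum-of-squares value is at least 3/4.*

Fix ε and a sufficiently large d. By (a) and (b), exhaustive search distinguishes the null from $P_\varepsilon$ with vanishing error. By (c), no polynomial of degree at most k in σ has different means under the two laws. In the terms of ref. 17, the degree-k projection of the likelihood ratio is identically 1. By (a) and (d), almost every orientation of G is an integrality gap instance, with ratio tending to 3/2 as d grows.

The exponent in (c) has the right order for this construction. *SI Appendix, Proposition B.1* shows that some $O(K^{1/d}\log K)$ directions are dependent.

**Consequences for Motifs and pageRank.** Create one bottleneck node for each edge of G. Add any fixed collection of nodes with $y_i=z_i$, and generate the network from any matrix $B\in[0,1]^{K\times K}$.

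**Corollary 1.** *For G and k as in Theorem 1, the following are the same under the direction null and under $P_\varepsilon$:*

*(i) the joint law of the memberships of any k nodes and the edges among them, and hence the expected count of every motif on at most k nodes;*

*(ii) the mean of every polynomial of degree at most k in the entries of W;*

*(iii) the first j moments of the balance score computed from T power iterations of pageRank, if $4jd^{T+1}\le k$. Here W is assumed to have a positive diagonal, the starting and teleportation vectors are uniform, and ties are broken by cluster index.*

**What Can Be Achieved.** The next theorem gives the upper bounds against which Theorem 1 should be read. Its proof, in *SI Appendix*, section C, uses standard tools. Part (b) rests on the comparison between orderings and the cut norm in ref. 12.

**Theorem 2.** *Let $0<\delta\le1/2$. Each test below has level at most $e^{-K}$.*

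*(a) Take the direction null on any skeleton whose average degree $\bar d=2m/K$ satisfies $\delta^2\bar d\ge1+\log(1+\bar d)$. The test rejects when $f^*\ge1/2+\delta$.*

*(b) Take the direction null on any skeleton with $m>25K\lceil\log_2K\rceil^2/\delta^2$. A polynomial-time test rejects every σ with $f^*\ge1/2+\delta$.*

*(c) Take the null of ref. 1, which independently permutes the off-diagonal entries of each row of W. Suppose that these entries are 0 or 1 and that $m>100K\lceil\log_2(4/\delta)\rceil^2/\delta^2$. A polynomial-time test rejects every table for which some ordering has a forward fraction at least δ above that ordering's null expectation.*

Consider detecting a forward fraction of 0.7 under the direction null. Exhaustive search needs O(1) bottleneck nodes per cluster, and $O(\log^2K)$ per cluster suffice in polynomial time. On the other hand, Theorem 1 applies with
$$d=\big\lfloor c\sqrt{\log K/\log\log K}\big\rfloor$$
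for a small constant c and large K. At this density, polynomial statistics and sum-of-squares still fail at degree $\exp(\sqrt{\log K})$, in the sense of Theorem 1(c) and (d).

## Discussion

The choice of null in ref. 1 has a computational consequence. Rewiring spreads the bottleneck nodes across all pairs of clusters, so a few coarse scales of an ordering account for nearly all of them. Conditioning on the skeleton lets them occupy many scales, each carrying little evidence. Theorem 1 shows that low-degree polynomials and sum-of-squares cannot always combine that evidence.

The result has two limitations. First, it is asymptotic with large constants, and it does not call the seven-cluster finding of ref. 1 into question. Second, it does not rule out every efficient algorithm. At $\varepsilon=0$, Gaussian elimination can check the parity equations in Eq. **2**. The noise in $P_\varepsilon$ is included to obstruct that attack, but we prove no hardness against general algorithms.

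Two questions remain open. We do not know whether 3/4 can be replaced by a constant closer to 1. We also do not know the power of log K that efficient tests need. Our restricted lower bound gives $1/2-o(1)$, and Theorem 2 gives 2.

## SI Appendix

### A. Expansion of the Skeleton

In sections A and B, "vertex" means cluster. Put
$$k_0=\lfloor\sqrt M/16\rfloor,\qquad \eta=\frac1{9dg}.$$
For large C, the hypothesis of Theorem 1 gives $M^{1/d}\ge d^{C/3}$ and $K^{1/(20d)}\ge d^{Cd/20}$. Hence C can be chosen so that
$$K\le M^{3d},\qquad N\ge M^d\ge1000\,d^{\,g},\qquad M^{5/(1024d)}\ge8ed,\qquad 9k\le\eta k_0. \tag{3}$$

Associate with an edge $(u,v)$ belonging to β the triple $\{u,v,\beta\}$. For an edge set F, let $\partial F$ be the set of vertices and blocks that occur in an odd number of its triples. Then $\partial(F\triangle F')=\partial F\triangle\partial F'$. We view F as a graph with no isolated vertices.

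Let $G_0$ be the graph after step 2. Each level is a matching. The level of an edge is that of the smallest block containing both endpoints, so $G_0$ is simple.

**Lemma A.1.** *With probability at least 9/10, every $F\subseteq G_0$ with $|F|\le k_0$, all of whose components have at least g edges, satisfies $|\partial F|\ge|F|/(16d)$.*

*Proof.* We first show that a small subgraph rarely re-enters a block. We then show that such a subgraph has a large boundary.

*Step 1: explorations.* A *script of length ℓ* consists of a list of at most $\ell/g$ root vertices and a set of ℓ pairs $(i,h)\in[2\ell]\times[d]$. It is run as follows.

- Visit the first root, and process vertices in the order in which they are first visited.
- At the ith vertex, reveal its level-h edge for each pair $(i,h)$ in the script, in increasing order of h, and visit the other endpoint.
- When all visited vertices have been processed, visit the next root.
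- Stop if no root remains, if the next root was already visited, or if a requested edge does not exist or was already revealed.

Every F in the lemma with $|F|=\ell$ is exactly the set revealed by some script of length ℓ, namely its breadth-first search. The number of scripts is at most
$$2K^{\ell/g}\binom{2d\ell}{\ell}\le 2K^{\ell/g}(2ed)^\ell.$$

Suppose that a step reveals a level-h edge leading to v. Its *depth* is the number of $h'\in\{0,\dots,h-1\}$ for which the $h'$-block of v contains a previously visited vertex. Let X be the sum of the depths in the run.

Fix a script with $\ell\le k_0$. Given the past, v is uniform on the unmatched vertices in the opposite half of the h-block. There are at least $NM^h/4$ of these. Blocks are nested, so the depth is at least j, for $1\le j\le h$, exactly when the $(h-j)$-block of v has been visited. At most $2k_0$ such blocks have been visited, and each has size $NM^{h-j}$. Thus
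$$P(\text{depth}\ge j\mid\text{past})\le 8k_0M^{-j}\le\tfrac12M^{1/2-j}.$$
It follows that
$$\mathbb E\big[M^{\text{depth}/2}\mid\text{past}\big]\le1+\tfrac12\sum_{j\ge1}M^{(1-j)/2}\le2.$$
So $\mathbb E M^{X/2}\le2^\ell$, and $P\{X\ge\ell/(64d)\}\le2^\ell M^{-\ell/(128d)}$. By Eq. **3**, the sum of these probabilities over all scripts with $g\le\ell\le k_0$ is at most
$$\sum_{\ell\ge g}2\big(4ed\,M^{-5/(1024d)}\big)^\ell\le\sum_{\ell\ge g}2^{1-\ell}<\frac1{10}.$$
From now on, assume that $X<\ell/(64d)$ for all these scripts.

*Step 2: irregular edges.* Fix a nonempty F as in the lemma, with ℓ edges, ν vertices, and $r\le\ell/g$ components. Fix a script that reveals it. Let $b_1$ count its vertices of degree one, and let $b_2$ count the blocks to which exactly one of its edges belongs. Then $b_1+b_2\le|\partial F|$.

A step that leads to a visited vertex has positive depth, and there are $\ell-\nu+r$ such steps. Hence $\ell-\nu\le X$, and
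$$\sum_{v:\deg v\ge3}\deg v\le3\sum_{v:\deg v\ge3}(\deg v-2)=3\{b_1+2(\ell-\nu)\}\le3b_1+6X.$$
Call an edge *regular* if both endpoints have degree two in F. At most $4b_1+6X$ edges are irregular.

*Step 3: local minima.* Call a regular edge a *local minimum* if both adjacent edges have higher levels. For $1\le h\le d$, let $c_h$ be the number of components of the graph on all ν vertices formed by the edges of F with level at most h. Let $p_h$ be the number of h-blocks that these vertices meet. Each such component lies in one h-block.

Follow $c_h-p_h$ during the exploration. A root raises it by at most one. An edge to a visited vertex does not raise it. An edge to a new vertex raises it, by one, only if the edge has level greater than h and the new vertex lies in a visited h-block. Therefore
$$\sum_{h=1}^d(c_h-p_h)\le X+dr.$$

A local minimum of level h is, by itself, one of the $c_h$ components. If another edge of F belongs to the same block, then that block contains $c\ge2$ components. It therefore has at most $c\le2(c-1)$ local minima of level h. So the number of local minima is at most $b_2+2(X+dr)$.

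*Step 4: descent.* Start from any edge of F. While the current edge is regular and is not a local minimum, move to an adjacent edge of lower level. One exists because adjacent edges have different levels. After at most $d-1$ moves, the walk stops at an irregular edge or a local minimum.

Read backward, the walk leaves its last edge through one of two endpoints. It is then forced, because it passes through vertices of degree two. So each last edge is reached from at most $2d-1$ starting edges, and
$$\ell\le2d\,(4b_1+b_2+8X+2dr)\le8d|\partial F|+\frac\ell4+\frac{4d^2\ell}{g}\le8d|\partial F|+\frac\ell2.\qquad\square$$

**Lemma A.2.** *With probability at least 4/5, the conclusion of Lemma A.1 holds, step 3 deletes at most K/100 edges, and*
$$|\partial F|\ge\eta|F|\qquad\text{for all }F\subseteq G\text{ with }|F|\le k_0. \tag{4}$$

*Proof.* A cycle of length $j<g$ in $G_0$ is determined by a starting vertex and its sequence of levels. Given its first $j-1$ edges, the last edge closes it with probability at most $1/(NM/2-g)\le1/N$. The expected number of such cycles is thus at most $Kd^g/N\le K/1000$. By Markov's inequality, there are at most K/100 of them with probability at least 9/10.

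Assume this event and that of Lemma A.1. Write $F=F_1\cup F_2$, where $F_1$ collects the components with fewer than g edges. Since G has no cycle shorter than g, these components are trees. Each has at least two leaves, so $|F_1|\le g|\partial F|/2$.

The sets $F_1$ and $F_2$ share no vertex, so each edge of $F_1$ cancels at most one element of $\partial F_2$. Lemma A.1 gives $|F_2|\le16d(|\partial F|+|F_1|)$. Hence
$$|F|\le17d|F_1|+16d|\partial F|\le9dg|\partial F|.\qquad\square$$

### B. Proofs of Theorem 1 and Corollary 1

Fix G as in Lemma A.2. Its maximum degree is at most d. Fewer than $M^d\le\sqrt K$ clusters are unlabeled, so
$$m\ge d(K-\sqrt K)/2-K/100\ge(d-1)K/2.$$

For a set S of vertices and blocks, let $\chi_S$ be the product of the corresponding signs $s_u$ and $t_\beta$. Write $\sigma_F=\prod_{e\in F}\sigma_e$.

For any two clusters, the hidden ordering satisfies
$$x_{uv}(s,t)=\frac{s_v-s_u}2+\frac{1+s_us_v}2\,\omega_{uv}. \tag{5}$$
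Here $\omega_{uv}=\pm t_\beta$ if u and v lie in opposite halves of a block β, and $\omega_{uv}$ is a constant sign otherwise. For an edge $e=(u,v)$ belonging to β, $\omega_{uv}=t_\beta$. In particular, each $x_{uv}$ has degree at most three in $(s,t)$.

**Part (a).** Apply Eq. **6** below, using $d-1\le\bar d\le d$.

**Part (b).** By Eqs. **2** and **5**,
$$\sigma_ex_e=\tfrac12\,\xi_e\,(1+s_us_v+t_\beta s_u-t_\beta s_v).$$
This sign has mean $(1-2\varepsilon)/2$. Distinct edges share none of the monomials $s_us_v$, $t_\beta s_u$, and $t_\beta s_v$, because G is simple and the edges of a block form a matching. So the variables $\sigma_ex_e$ are pairwise uncorrelated. The forward fraction of the hidden ordering therefore has mean $3/4-\varepsilon/2$ and variance at most $1/(4m)$. Chebyshev's inequality gives the claim.

**Part (c).** If $0<|F|\le k$, then $\partial F\neq\emptyset$ by Eq. **4**. Hence
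$$\mathbb E\sigma_F=(1-2\varepsilon)^{|F|}\,\mathbb E\chi_{\partial F}=0.$$
A vector of signs whose nonempty products all have mean zero is uniform.

**Part (d).** Fix any σ and put $D=3k$, so that $D/\eta\le k_0/3$ by Eq. **3**. Following refs. 15 and 16, we define a linear functional Λ on functions of $(s,t)$ of degree at most D.

Call a set S with $|S|\le D$ *derivable* if $S=\partial F$ for some $F\subseteq G$ with $|F|\le k_0/3$. This F is unique, by Eq. **4** applied to the symmetric difference of two candidates. Set $\Lambda(\chi_S)=\sigma_F$ if S is derivable, and $\Lambda(\chi_S)=0$ otherwise. Then $\Lambda(1)=1$.

For sets of size at most D/2, write $S\sim S'$ if $S\triangle S'$ is derivable. This relation is reflexive and symmetric. To see that it is transitive, suppose that $S\triangle S'=\partial F$ and $S'\triangle S''=\partial F'$ with $|F|,|F'|\le k_0/3$. Then $F\triangle F'$ has at most $k_0$ edges, and its boundary $S\triangle S''$ has size at most D. Eq. **4** gives $|F\triangle F'|\le D/\eta\le k_0/3$, so $S\sim S''$. Moreover, $\sigma_{F\triangle F'}=\sigma_F\sigma_{F'}$.

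Choose a representative R of each equivalence class. Within its class, $\Lambda(\chi_S\chi_{S'})=\Lambda(\chi_{S\triangle R})\Lambda(\chi_{S'\triangle R})$. Across classes, $\Lambda(\chi_S\chi_{S'})=0$. So every $q=\sum_{|S|\le D/2}q_S\chi_S$ satisfies
$$\Lambda(q^2)=\sum_R\Big(\sum_{S\sim R}q_S\,\Lambda(\chi_{S\triangle R})\Big)^2\ge0.$$

Define $\tilde{\mathbb E}p=\Lambda\big(p(x(s,t))\big)$. Each $x_{uv}$ has degree at most three, and $x(s,t)$ is always an ordering. So $\tilde{\mathbb E}$ is a pseudo-expectation of degree k.

It remains to evaluate Eq. **5** on an edge $e=(u,v)$ belonging to β.

- Every $\partial F$ contains an even number of vertices, so $\Lambda(s_u)=\Lambda(s_v)=0$.
- Suppose that $\partial F=\{\beta\}$ with $|F|\le k_0/3$. All degrees in F are even, so every component contains a cycle and has at least g edges. Lemma A.1 gives $|\partial F|\ge g/(16d)>1$, a contradiction. Thus $\Lambda(t_\beta)=0$.
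- Taking $F=\{e\}$ gives $\Lambda(s_us_vt_\beta)=\sigma_e$.

Therefore $\tilde{\mathbb E}x_e=\sigma_e/2$, and $\tilde{\mathbb E}f(\sigma,x)=3/4$. □

**Proof of Corollary 1.** Each item follows from Theorem 1(c).

For (i), the memberships of k nodes depend on at most k directions, and they determine the law of the edges among those nodes. For (ii), each entry of W is an affine function of σ.

For (iii), the positive diagonal rules out empty rows of W. After T iterations, the pageRank value of a cluster therefore depends only on edges incident to clusters within distance T of it. There are at most $2d^{T+1}$ such edges. The balance score is a sum of indicators that each depend on at most $4d^{T+1}$ directions. Its jth power is a sum of terms that each depend on at most k directions. □

**Proposition B.1.** *For this G and any $\varepsilon<1/2$, some $O(K^{1/d}\log K)$ directions are dependent under $P_\varepsilon$.*

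*Proof.* The top three levels contain at least 1.4K edges, which belong to fewer than $2M^2$ blocks. By the Moore bound (18), a graph with K vertices and at least 1.2K edges has a cycle of length $O(\log K)$. Since $M^2\le K^{1/3}$, we can successively remove $2M^2$ edge-disjoint cycles of that length from these levels.

The boundaries of these cycles contain only blocks, so they are linearly dependent over $\mathbb F_2$. Some nonempty union F of the cycles thus has $\partial F=\emptyset$ and $|F|=O(M^2\log K)$. Then $\mathbb E\sigma_F=(1-2\varepsilon)^{|F|}\ne0$, although each $\sigma_e$ has mean zero. □

### C. Proof of Theorem 2

**Part (a).** Two different orientations of G with the same out-degrees differ on an edge set that contains a directed cycle. So an acyclic orientation is determined by its out-degrees. This gives the classical bound of $\prod_u(1+\deg u)\le(1+\bar d)^K$ on the number of vectors $(x_e)$ that arise from orderings. By Hoeffding's inequality (19), for every $\delta>0$,
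$$P(f^*\ge1/2+\delta)\le(1+\bar d)^Ke^{-2\delta^2m}=\exp\big\{K[\log(1+\bar d)-\delta^2\bar d\,]\big\}. \tag{6}$$

For the other parts, set the diagonal of W to zero and write
$$\|Q\|=\max_{a,b\in\{\pm1\}^K}a^TQb.$$
By Grothendieck's inequality, semidefinite programming computes in polynomial time a number $\Gamma(Q)$ with $\|Q\|\le\Gamma(Q)\le2\|Q\|$ (7). We use two further facts.

First, if the sets $I_j$ are pairwise disjoint and the sets $J_j$ are pairwise disjoint, then the sum of Q over $\bigcup_j I_j\times J_j$ is at most $\|Q\|$. Indeed, this sum is $\mathbb E\,a^TQb$ for $a=\sum_j\rho_j1_{I_j}$ and $b=\sum_j\rho_j1_{J_j}$, where the $\rho_j$ are independent uniform signs.

Second, split an ordering into $2^L$ consecutive intervals, some possibly empty. Then
$$\sum_{\substack{u\text{ before }v\\ \text{in different intervals}}}Q_{uv}\le L\|Q\|. \tag{7}$$
To see this, group the pairs by the first binary digit at which their interval indices differ, and apply the first fact to each group.

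**Part (b).** Put $Q=W-W^T$ and reject when $\Gamma(Q)>10\sqrt{Km}$. For fixed a and b,
$$a^TQb=\sum_{e=(u,v)}\sigma_e(a_ub_v-a_vb_u).$$
Under the null, Hoeffding's inequality gives $P(\|Q\|>5\sqrt{Km})\le4^Ke^{-25K/8}\le e^{-K}$, which bounds the level.

If $f^*\ge1/2+\delta$, apply Eq. **7** with $L=\lceil\log_2K\rceil$ and intervals of size at most one. This gives $\Gamma(Q)\ge2\delta m/L>10\sqrt{Km}$.

**Part (c).** Let $r_u$ be the uth row sum of W. The null expectation $\bar W$ has off-diagonal entries $r_u/(K-1)$. Put $Q=W-\bar W$ and reject when $\Gamma(Q)>5\sqrt{Km}$.

Under the null, row u contributes to $a^TQb$ a centered sum of $r_u$ signs sampled without replacement. Its moment generating function at λ is at most $e^{\lambda^2r_u/2}$ (ref. 19, Theorem 4). The rows are independent, so $P(\|Q\|>2.5\sqrt{Km})\le4^Ke^{-25K/8}\le e^{-K}$.

Now suppose that some ordering has $\sum_{u\text{ before }v}Q_{uv}\ge\delta m$. Put $L=\lceil\log_2(2/\delta)\rceil$, and split the ordering into $2^L$ intervals of size at most $\lceil K/2^L\rceil$. The sum of $\bar W$ over pairs within an interval is at most $m/2^L\le\delta m/2$.

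The sum of Q over forward pairs within an interval is at most the sum of W over all pairs within an interval. By the first fact, this is at most $\|Q\|+\delta m/2$. Adding Eq. **7** gives
$$\delta m\le(L+1)\|Q\|+\delta m/2.$$
Hence $\Gamma(Q)\ge\delta m/\{2(L+1)\}>5\sqrt{Km}$. □
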